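\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\mon}{\mathrm{mon}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\stg}{\mathrm{stage}}

\title{Black-Box Parallel Depth and an Order Barrier for Algebraically Stable All-at-Once Runge--Kutta Discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}
\maketitle

\begin{abstract}
We determine how many consecutive rounds of concurrent spatial solves are needed for the all-at-once system of $n_t$ Runge--Kutta steps. The spatial operator is maximal monotone, may change arbitrarily from stage to stage, and is accessed as a black box by a deterministic algorithm. Errors are measured relative to the initial value, for problems without a source term. For every algebraically stable method with positive weights that satisfies a standard solvability condition, the worst-case number of rounds for accuracy $\varepsilon$ is asymptotic to $C n_t^{\gamma}\log^{1-\gamma}(1/\varepsilon)$ in the range $1\ll\log(1/\varepsilon)\ll n_t$. The constant $C$ and the rational exponent $\gamma$ are determined by a small convex problem built from the Butcher tableau. A Peaceman--Rachford iteration attains this count, and no algorithm improves on it, even in the constant, for linear symmetric positive semi-definite problems. The two-stage Radau and Lobatto IIIC methods have $\gamma=3/4$. For all Gauss methods, and for Radau and Lobatto IIIC methods with three or more stages, sequential time-stepping is exactly optimal when a round may solve the whole stage system of each step. Finally, we find the least exponent that a method of order $p$ in our class can have, for every $p\geq2$; for odd $p$ it equals $1-1/(2p-2)$. We construct methods that attain it, so that every order is compatible with a sublinear number of rounds.
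\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{PARALLEL DEPTH OF RUNGE--KUTTA DISCRETIZATIONS}{PARALLEL DEPTH OF RUNGE--KUTTA DISCRETIZATIONS}

\section{Introduction}\label{sec_1}
Models of heat conduction, viscous flow, and wave propagation lead to time-dependent partial differential equations (PDEs), whose spatial discretizations are stiff and are often integrated by implicit methods. Each time-step then calls for the solution of one or more spatial problems, whose data come from the preceding step. Once parallelism in space is exhausted, the running time is governed by the length of this chain of solves.

Parallel-in-time methods aim to shorten the chain by treating all the steps as one \emph{all-at-once} system. Examples are Parareal \cite{LMT}, multigrid reduction in time (MGRIT) \cite{MGRIT}, and the methods based on diagonalization \cite{MR}; see \cite{GWZ} for a survey. For backward Euler applied to symmetric problems whose spatial operators are all spectrally equivalent to one fixed matrix, Neum\"uller and Smears \cite{NS} obtained a parallel complexity that is logarithmic in the number $n_t$ of steps. A related result for space--time variational discretizations is given in \cite{VW}. For non-linear differential equations, the conditioning of the all-at-once problem is linked to the stability of the dynamics in \cite{Lu}.

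High order together with unconditional stability is offered by implicit Runge--Kutta methods, such as those of the Gauss, Radau, and Lobatto IIIC families. Leveque, Bergamaschi, Mart\'{i}nez, and Pearson \cite{LBMP} proposed a parallel-in-time preconditioner for the resulting all-at-once system, whose main ingredient is a solver for the stages of a single step. Related solvers can be found in \cite{DM,HLR,LBMC,SKP}. The construction in \cite{LBMP} does not rely on a Toeplitz structure, and the stage equations are also written there for operators that vary in time, although the analysis and the experiments concern constant operators. This raises the question of how much parallelism in time the general system admits, whether a perfect solver for the stages is enough to obtain it, and whether the choice of the Runge--Kutta method matters.

We answer this question in the worst case, for maximal monotone operators that may change arbitrarily between stages, and for deterministic algorithms that access the operators only through solves. We count \emph{rounds}, each consisting of any finite number of concurrent solves, and we measure the error relative to the initial value for problems without a source term. Consider an algebraically stable method with positive weights that satisfies the solvability condition (A2) below. Theorem \ref{thm_main} shows that accuracy $\varepsilon$ requires
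\begin{displaymath}
(C_{\mathrm{RK}}+o(1))\,n_t^{\gamma}\,\log^{1-\gamma}(1/\varepsilon)
\end{displaymath}
rounds when $1\ll\log(1/\varepsilon)\ll n_t$, with $C_{\mathrm{RK}}$ and $\gamma$ determined by the tableau. The upper bound holds for non-linear and non-symmetric problems on arbitrary time grids, whereas the lower bound uses only linear symmetric ones.

The choice of the method turns out to be decisive. The two-stage Radau IIA method needs about $(72\,n_t^3\log(1/\varepsilon))^{1/4}$ rounds. The Radau IIA methods with three or more stages need $n_t$ rounds for any $\varepsilon<1$, even if the stage system of every step can be solved exactly in one round, and the same holds for all Gauss methods (Theorem \ref{thm_stage}). High order is only partly responsible for this. Theorem \ref{thm_barrier} gives the least exponent among the methods of order at least $p$ in our class, and its values for $p=2,3,\ldots,8$ are
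\begin{displaymath}
\tfrac34,\quad\tfrac34,\quad\tfrac78,\quad\tfrac78,\quad\tfrac78,\quad\tfrac{11}{12},\quad\tfrac{15}{16}.
\end{displaymath}
This is an order barrier for parallelism in time. It stays below $1$, and we attain it with methods that have more stages than their order requires.

The problems behind our lower bounds have large dimension, and their operators vary rapidly and with unbounded contrast. The bounds are therefore consistent with \cite{NS,VW} and with the speed-ups observed in \cite{LBMP}. They show that a guarantee of this kind for the classical high-order methods has to use more than symmetry, dissipativity, and an optimal stage solver. They do not cover algorithms that assemble and invert new operators, such as an average over the whole time interval.

Several of our tools are classical. The solver is a Peaceman--Rachford splitting \cite{LM}; alternating between a global linear problem and local non-linear ones over a whole time interval is also the principle of the LATIN method \cite{Lad}. For backward Euler, where $\gamma=1/2$, the square-root upper bound is essentially a consequence of known rates for this splitting \cite{Gis}, and our subject is what happens beyond that case. The use of semi-definite multipliers to certify convergence follows \cite{LRP,RTBG}. The lower bounds use the resisting oracle of Nemirovsky and Yudin \cite{NY}, exponential tilting as in the theory of large deviations \cite{DZ}, and the slow rotation of a vector by a product of projections, see for example \cite{KP}. Our optimal methods belong to the class described by the $W$-transformation \cite[Section IV.13]{HW}, which has recently been used to design the dissipation of a method \cite{Sha}. The element that connects these tools is a single function of the tableau, from which we obtain both the parameters of the solver and a problem on which no other solver does better.

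Section \ref{sec_2} introduces the all-at-once system, the model of computation, and this function. We analyze the solver in Section \ref{sec_3} and prove its optimality in Section \ref{sec_4}. Section \ref{sec_5} contains the order barrier and the results for the classical families, including those with exact stage solves. We conclude in Section \ref{sec_6}.

\section{Runge--Kutta methods}\label{sec_2}
Let $H$ be a real Hilbert space. We consider the problem $-v'(t)\in F(t,v(t))$, $v(0)=v_0$, where each $F(t,\cdot)$ is maximal monotone. Thus, for $d>0$, the resolvent $(I+dF(t,\cdot))^{-1}$ is defined on all of $H$, and $2(I+dF(t,\cdot))^{-1}-I$ is non-expansive. Finite element discretizations of the heat equation have this form in the inner product of the mass matrix. For the Stokes equations, one adds the normal cone of the discretely divergence-free velocities, and a resolvent amounts to one saddle-point solve.

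Take an $s$-stage method with coefficients $A=(a_{i,j})$, weights $\bb$, and nodes $\bc=A\be$, where $\be=[1,\ldots,1]^\top$. Given time-steps $\tau_n>0$, set $F_{i,n}=\tau_nF(t_n+c_i\tau_n,\cdot)$. The all-at-once system consists of the linear equations
\begin{equation}\label{linear_part}
v_{n+1}=v_n+\sum_{i=1}^s b_ik_{i,n},\qquad Y_{i,n}=v_n+\sum_{j=1}^s a_{i,j}k_{j,n},
\end{equation}
and of the spatial relations
\begin{equation}\label{spatial_part}
-k_{i,n}\in F_{i,n}(Y_{i,n}),
\end{equation}
for $i=1,\ldots,s$ and $n=0,\ldots,n_t-1$. We regard the operators $F_{i,n}$ as independent data. If the stage times are distinct, as for Gauss and Radau methods, every such family comes from some $F$. For Lobatto methods, this convention allows $F$ to jump at the grid points, each step using its own one-sided values.

By a \emph{step} we mean any tuple $(v,k)=(v,k_1,\ldots,k_s)$ of vectors in a real inner product space, together with $Y_i=v+\sum_ja_{i,j}k_j$ and $v^+=v+\sum_ib_ik_i$. Up to an isometry, every step lies in $\R^{s+1}$. Let $B=\mathrm{diag}(\bb)$ and $M=(m_{i,j})=BA+A^\top B-\bb\bb^\top$. Expanding $\|v^+\|^2$ gives the well known identity
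\begin{equation}\label{energy}
\|v^+\|^2-\|v\|^2=2\sum_{i}b_i\ip{k_i}{Y_i}-\cM(k),\qquad \cM(k)=\sum_{i,j}m_{i,j}\ip{k_i}{k_j}.
\end{equation}
We use the following two assumptions.
\begin{itemize}
\item[(A1)] The weights are positive with sum $1$, and $M$ is positive semi-definite.
\item[(A2)] A step with $v=0$ and $\ip{k_i}{Y_i}\leq0$ for all $i$ has $k=0$.
\end{itemize}

\begin{remark}\label{rem_assumptions}
Assumption (A1) is algebraic stability with positive weights. It holds for all Gauss, Radau IA, Radau IIA, and Lobatto IIIC methods. Assumption (A2) holds whenever $DA+A^\top D$ is positive definite for some positive diagonal matrix $D$, which is the usual condition for solvability of the stage equations. This covers the Gauss and Radau methods \cite[Sections IV.12 and IV.14]{HW} and the two-stage Lobatto IIIC method, for which $A+A^\top=I$. Our result on the other Lobatto IIIC methods does not need (A2).
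\end{remark}

Powers and products of vectors in $\R^s$ are taken entrywise. We write $\mathsf{B}(q)$, $\mathsf{C}(q)$, and $\mathsf{D}(q)$ for the simplifying conditions
\begin{displaymath}
\bb^\top\bc^{j-1}=1/j,\qquad A\bc^{j-1}=\bc^j/j,\qquad A^\top B\bc^{j-1}=B(\be-\bc^j)/j,\qquad 1\leq j\leq q,
\end{displaymath}
respectively. The letter $C$ denotes constants that may depend on the method.

\subsection{Rounds}\label{sec_2_1}
A \emph{spatial solve} takes indices $(i,n)$, a number $d>0$, and a vector $x\in H$, and returns the vector $k$ such that $-k\in F_{i,n}(x+dk)$. This is equivalent to evaluating $(I+dF_{i,n})^{-1}x$. An \emph{algorithm with $m$ rounds} receives $v_0$, submits $m$ successive finite batches of solves, and returns an approximation of $v_{n_t}$. The batches and the output may be arbitrary deterministic functions of $v_0$ and of the answers already received. As the spatial dimension is not bounded in terms of $n_t$, we take $H=\ell^2$ in the next definitions.

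Let $E_\mon(n_t,m)$ be the infimum, over these algorithms, of the worst-case error over all problems with $\|v_0\|\leq1$ and maximal monotone $F_{i,n}$ satisfying $0\in F_{i,n}(0)$.

Let $E_\sym(n_t,m)$ be the same quantity for the subclass in which each $F_{i,n}=K_{i,n}$ is linear, symmetric, positive semi-definite, and of finite rank. Here we allow any complex $d$, including $d=0$. The real and imaginary parts of $k$ are returned, and a singular system is reported as such. These problems have a unique solution under (A1) alone. Indeed, if $v_n=0$, then \eqref{energy} gives $\ip{K_{i,n}Y_{i,n}}{Y_{i,n}}=0$ and hence $k_{i,n}=0$, and existence follows since the ranks are finite.

Finally, let $E_\stg(n_t,m)$ be defined on this subclass with \emph{stage solves} in place of spatial solves. A stage solve takes an index $n$, any matrix $(\tilde a_{i,j})\in\mathbb{C}^{s\times s}$, and vectors $x_1,\ldots,x_s$, and returns the solution of
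\begin{displaymath}
k_i=-K_{i,n}\Big(x_i+\sum_j\tilde a_{i,j}k_j\Big),\qquad i=1,\ldots,s.
\end{displaymath}
One such round can invert exactly the block-diagonal matrix of all the stage systems that appears in the preconditioner of \cite{LBMP}. Sequential time-stepping takes $n_t$ of these rounds.

Clearly, $E_\stg\leq E_\sym\leq E_\mon$. We denote by $R_\stg(n_t,\varepsilon)\leq R_\sym(n_t,\varepsilon)\leq R_\mon(n_t,\varepsilon)$ the least $m$ for which the corresponding error is at most $\varepsilon$, and we write $\ell=\log(1/\varepsilon)$.

\subsection{Growth function}\label{sec_2_2}
For the problems above, monotonicity keeps the angle between $k_i$ and $Y_i$ at or above $\pi/2$. We measure how much a step can grow if this constraint is relaxed. For $\lambda\geq0$, put $\sigma=\tanh\lambda$, and call a step \emph{$\lambda$-admissible} if
\begin{equation}\label{admissible}
\ip{k_i}{Y_i}\leq\sigma\,\|k_i\|\,\|Y_i\|,\qquad i=1,\ldots,s.
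\end{equation}
Let $\lambda_*$ be the supremum of those $\lambda$ for which the only $\lambda$-admissible step with $v=0$ is zero. The admissible steps in $\R^{s+1}$ form a closed cone. By compactness of the unit sphere, (A2) implies $\lambda_*>0$, and for $\lambda<\lambda_*$ the admissible steps with $\|v\|=1$ form a compact set. We define the \emph{growth function}
\begin{displaymath}
\Lambda(\lambda)=\log\max\{\|v^+\|:\ (v,k)\text{ is $\lambda$-admissible},\ \|v\|=1\},\qquad 0\leq\lambda<\lambda_*,
\end{displaymath}
and call the maximizers \emph{extremal}. The choice $k=0$ shows that $\Lambda\geq0$. In terms of the Gram matrix of $(v,k)$, this is a convex problem of size $s+1$. For backward Euler, $\|v\|^2=\|Y_1-k_1\|^2\geq(1-\sigma^2)\|v^+\|^2$, with equality attained, so that $\Lambda(\lambda)=\log\cosh\lambda$.

We need one estimate from above and one from below. For an extremal step and small $\lambda$, the number $\theta=\max_i\|k_i\|$ is bounded, and each $\ip{k_i}{Y_i}$ is at most $C\sigma\theta$. By \eqref{energy}, $2\sum_ib_i\ip{k_i}{Y_i}$ is the sum of the non-negative numbers $e^{2\Lambda(\lambda)}-1$ and $\cM(k)$. Hence,
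\begin{equation}\label{extremal_estimate}
\Lambda(\lambda)+\cM(k)+\max_i|\ip{k_i}{Y_i}|\leq C\sigma\theta.
\end{equation}

For the other direction, note that the orthogonal sum of two steps is a step, in which all inner products add. Moreover, for small $y\in\R^s$ the inverse function theorem provides a step $S(y)$ in $\R$ with
\begin{equation}\label{scalar_step}
v=1,\qquad k_iY_i=y_i,\qquad k=y+O(\|y\|^2).
\end{equation}

\begin{lemma}\label{lem_completion}
Assume (A1) and (A2), and let $0<\alpha<1$ and $0<\lambda<\lambda_*$. Given any step $(v,k)$, set $y_i=\alpha\sigma\|k_i\|-\ip{k_i}{Y_i}$. If $\|y\|$ is below a threshold that depends only on $\alpha$ and on the method, then
\begin{displaymath}
(1+\|v\|^2)\big(e^{2\Lambda(\lambda)}-1\big)\geq2\alpha\sigma\sum_ib_i\|k_i\|-\cM(k)-y^\top My-C\|y\|^3.
\end{displaymath}
\end{lemma}

\begin{proof}
For small $y$, the stage values of $S(y)$ are at least $\alpha$. In the orthogonal sum of $(v,k)$ and $S(y)$, the left-hand side of \eqref{admissible} equals $\alpha\sigma\|k_i\|$, while the two norms on the right are at least $\|k_i\|$ and $\alpha$. The sum is therefore $\lambda$-admissible, and we apply \eqref{energy} to it.
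\end{proof}

\begin{proposition}\label{prop_exponent}
Under (A1) and (A2), there are $\kappa>0$ and a rational number $\gamma$ such that
\begin{equation}\label{def_gamma}
\Lambda(\lambda)=(\kappa+o(1))\,\lambda^{1/\gamma}\qquad\text{as }\lambda\to0.
\end{equation}
If $M$ is positive definite, then $\gamma=1/2$. Otherwise, $3/4\leq\gamma\leq1$.
\end{proposition}

\begin{proof}
We apply Lemma \ref{lem_completion} with $\alpha=1/2$ to steps in $\R$ with $v=0$ and $k=\theta\mathbf{x}$, where $\mathbf{x}\in\R^s\setminus\{0\}$ is fixed and $\theta>0$. Then $y=O(\sigma\theta+\theta^2)$. Taking for $\theta$ a small multiple of $\sigma$ gives $\Lambda\geq\sigma^2/C$. If $M\mathbf{x}=0$, a small multiple of $\sigma^{1/3}$ gives $\Lambda\geq\sigma^{4/3}/C$. On the other hand, \eqref{extremal_estimate} gives $\Lambda\leq C\sigma$. If $M$ is positive definite, it gives $\theta^2\leq C\sigma\theta$ for extremal steps, and so $\Lambda\leq C\sigma^2$.

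By the Tarski--Seidenberg theorem, $e^{2\Lambda}-1$ is a semi-algebraic function of $\sigma$. A semi-algebraic function that is positive to the right of $0$ is asymptotic there to a positive multiple of a rational power, namely the first term of its Puiseux series \cite{BPR}. Since $\sigma\sim\lambda$, the claims follow.
\end{proof}

We call $\gamma$ the \emph{exponent} of the method.

\section{Solver}\label{sec_3}
In this section and the next one we assume (A1) and (A2). The solver alternates between \eqref{linear_part} and \eqref{spatial_part}, with one parameter $d_i$ for each stage. The parameters come from the dual of the problem that defines $\Lambda$.

\begin{lemma}\label{lem_certificate}
Let $0<\lambda<\lambda_*$ and $\rho>e^{\Lambda(\lambda)}$. There are $w_i,d_i>0$ such that every step satisfies
\begin{equation}\label{certificate}
\|v^+\|^2+e^{2\lambda}\sum_iw_i\|Y_i-d_ik_i\|^2\leq\rho^2\|v\|^2+\sum_iw_i\|Y_i+d_ik_i\|^2.
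\end{equation}
\end{lemma}

\begin{proof}
The Gram matrices of $(v,k)$ with trace $1$ form a compact convex set $\mathcal{G}$. Consider on $\mathcal{G}$ the linear functionals
\begin{displaymath}
f_0=\rho^2\|v\|^2-\|v^+\|^2,\qquad f_{i,d}=2\ip{k_i}{Y_i}-\sigma\big(d^{-1}\|Y_i\|^2+d\|k_i\|^2\big),\quad d>0.
\end{displaymath}
At each point of $\mathcal{G}$ one of them is positive. Indeed, if the step is $\lambda$-admissible, then $v\neq0$ and $f_0>0$. If \eqref{admissible} fails for some $i$, then $f_{i,d}>0$ for $d=\|Y_i\|/\|k_i\|$. By compactness finitely many functionals suffice, and by the minimax theorem a convex combination of them is positive on all of $\mathcal{G}$. Adding small multiples of $f_0$ and of each $f_{i,1}$ and rescaling, we may assume that $f_0$ has coefficient $1$ and that every index $i$ occurs.

The terms with index $i$ add up to $2\omega_i\ip{k_i}{Y_i}-\sigma(\omega_i'\|Y_i\|^2+\omega_i''\|k_i\|^2)$, where $\omega_i'\omega_i''\geq\omega_i^2>0$ by the Cauchy--Schwarz inequality. This is at most $\omega_if_{i,d_i}$ for $d_i=(\omega_i''/\omega_i')^{1/2}$. Hence, $f_0+\sum_i\omega_if_{i,d_i}\geq0$ for all steps. Since
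\begin{displaymath}
\|Y_i+dk_i\|^2-e^{2\lambda}\|Y_i-dk_i\|^2=d\,(1+e^{2\lambda})\,f_{i,d},
\end{displaymath}
we obtain \eqref{certificate} with $w_i=\omega_i/(d_i(1+e^{2\lambda}))$.
\end{proof}

Let $D=\mathrm{diag}(d_1,\ldots,d_s)$. The matrix $A+D$ is invertible: if $v=0$ and $Y_i+d_ik_i=0$ for all $i$, then \eqref{certificate} gives $Y_i-d_ik_i=0$, so that $k=0$. Starting from $z^0=(z^0_{i,n})$, we perform the following operations for $j=0,1,\ldots$.
\begin{enumerate}
\item \emph{Sweep.} Solve \eqref{linear_part}, with the given $v_0$, together with $Y_{i,n}+d_ik_{i,n}=z^j_{i,n}$. Denote the solution by $(v^j,k^j,Y^j)$, and set $x^j_{i,n}=Y^j_{i,n}-d_ik^j_{i,n}$.
\item \emph{Round.} Set $z^{j+1}_{i,n}=2(I+d_iF_{i,n})^{-1}x^j_{i,n}-x^j_{i,n}$, concurrently for all $i$ and $n$.
\end{enumerate}
The sweep involves no spatial operator. Eliminating $k$ by means of $(A+D)^{-1}$ turns it into a first-order linear recurrence for $v^j_n$ with a scalar coefficient. A prefix sum evaluates this recurrence with $O(n_t)$ vector operations and depth $O(\log n_t)$.

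For $1\leq N\leq n_t$, we write $\|z\|_N^2=\sum_{n<N}\rho^{-2(n+1)}\sum_iw_i\|z_{i,n}\|^2$.

\begin{theorem}\label{thm_solver}
Let $\lambda$, $\rho$, $w_i$, and $d_i$ be as in Lemma \ref{lem_certificate}, and let the $F_{i,n}$ be maximal monotone operators on any real Hilbert space. Then \eqref{linear_part}--\eqref{spatial_part} has a unique solution. With $z_{i,n}=Y_{i,n}+d_ik_{i,n}$, we have for $1\leq N\leq n_t$
\begin{equation}\label{contraction}
\rho^{-2N}\|v^j_N-v_N\|^2+e^{2\lambda}\|z^{j+1}-z\|_N^2\leq\|z^j-z\|_N^2.
\end{equation}
If in addition $0\in F_{i,n}(0)$ and $z^0=0$, then the average
\begin{displaymath}
\bar v^m_N=(e^{2\lambda}-1)\sum_{j=0}^me^{2\lambda(j-m-1)}v^j_N,
\end{displaymath}
which is available after $m$ rounds, satisfies
\begin{equation}\label{average_bound}
\|\bar v^m_N-v_N\|\leq\rho^Ne^{-\lambda(m+1)}\|v_0\|.
\end{equation}
\end{theorem}

\begin{proof}
Take any solution of the linear equations \eqref{linear_part}, and set $z_{i,n}=Y_{i,n}+d_ik_{i,n}$ and $x_{i,n}=Y_{i,n}-d_ik_{i,n}$. Multiplying \eqref{certificate} for the $n$th step by $\rho^{-2(n+1)}$ and summing gives
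\begin{equation}\label{telescoped}
\rho^{-2N}\|v_N\|^2+e^{2\lambda}\|x\|_N^2\leq\|v_0\|^2+\|z\|_N^2.
\end{equation}
The difference of two sweeps solves \eqref{linear_part} with initial value $0$, and a round is non-expansive in each component. Thus, $z^j\mapsto z^{j+1}$ is a contraction with factor $e^{-\lambda}$ in the norm $\|\cdot\|_{n_t}$. A fixed point is characterized by $(I+d_iF_{i,n})^{-1}(Y_{i,n}-d_ik_{i,n})=Y_{i,n}$, which is \eqref{spatial_part}. This proves existence and uniqueness. Applying \eqref{telescoped} to the difference between the $j$th sweep and the solution gives \eqref{contraction}.

Now let $0\in F_{i,n}(0)$ and $z^0=0$. We multiply \eqref{contraction} by $e^{2\lambda j}$ and sum, to obtain
\begin{displaymath}
\rho^{-2N}\sum_{j=0}^me^{2\lambda j}\|v_N^j-v_N\|^2\leq\|z\|_N^2.
\end{displaymath}
The solution satisfies $\|z\|_N\leq\|x\|_N$, so \eqref{telescoped} gives $\rho^{-2N}\|v_N\|^2+(e^{2\lambda}-1)\|z\|_N^2\leq\|v_0\|^2$. Therefore,
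\begin{displaymath}
\|0-v_N\|^2+(e^{2\lambda}-1)\sum_{j=0}^me^{2\lambda j}\|v^j_N-v_N\|^2\leq\rho^{2N}\|v_0\|^2.
\end{displaymath}
The weights on the left add up to $e^{2\lambda(m+1)}$, and $\bar v_N^m$ is the corresponding mean of $0,v_N^0,\ldots,v_N^m$. Convexity of the squared norm gives \eqref{average_bound}.
\end{proof}

Letting $\rho$ decrease to $e^{\Lambda(\lambda)}$, we conclude that
\begin{equation}\label{upper}
E_\sym(n_t,m)\leq E_\mon(n_t,m)\leq e^{n_t\Lambda(\lambda)-\lambda(m+1)},\qquad0<\lambda<\lambda_*.
\end{equation}
We set both errors equal to $1$ for $m<0$, so that \eqref{upper} holds for all $m\in\Z$.

\section{Optimality}\label{sec_4}
We now construct symmetric problems in which a round carries information across one layer of a chain, while the solution travels across many layers.

\subsection{Layered problems}\label{sec_4_1}
Consider a problem with symmetric positive semi-definite operators on a finite-dimensional orthogonal sum $\cH=\bigoplus_j\cH_j$. We write $u[j]$ for the component of $u$ in $\cH_j$, and $\cH_{\leq j}$ for the sum of the layers up to $j$. The problem is \emph{layered} for a given type of solve if $v_0\in\cH_{\leq0}$, $\|v_0\|\leq1$, and every solve with input in $\cH_{\leq j}$ has its output in $\cH_{\leq j+1}$. The next lemma is the resisting oracle argument of \cite{NY}.

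\begin{lemma}\label{lem_oracle}
If a problem is layered for spatial solves, then
\begin{displaymath}
E_\sym(n_t,m)^2\geq\sum_{j>m}\|v_{n_t}[j]\|^2,\qquad m\geq0.
\end{displaymath}
If it is layered for stage solves, the same holds for $E_\stg$. Only (A1) is needed.
\end{lemma}

\begin{proof}
For an isometry $U:\cH\to H$, consider the problem with data $UK_{i,n}U^*$ and $Uv_0$. Its solution is $Uv_{n}$. Its answer to a solve with input $x$ is $U$ applied to the answer of the original problem to $U^*x$.

Given an algorithm, we first fix $U$ on $\cH_{\leq0}$. Once the inputs of round $j$ are known, we define $U$ on $\cH_j$, with range orthogonal to the ranges already chosen and to all inputs submitted so far. All later layers will also be orthogonal to these inputs. Thus, $U^*x\in\cH_{\leq j-1}$ for each input $x$ of round $j$, and the answers depend only on the part of $U$ already defined. After $m$ rounds, we define $U$ on the remaining layers in the same way, making their range orthogonal to the output as well. The error then contains the whole component of $Uv_{n_t}$ in these layers.
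\end{proof}

\subsection{Lower bound}\label{sec_4_2}
The following inequality is a converse of \eqref{upper}.

\begin{proposition}\label{prop_lower}
For $0<\lambda<\lambda_*$ and every $n_t\geq1$,
\begin{equation}\label{lower}
e^{n_t\Lambda(\lambda)}\leq2\lambda\sum_{m\in\Z}e^{\lambda(m+1)}E_\sym(n_t,m).
\end{equation}
\end{proposition}

\begin{proof}
Let $(v,k)$ be an extremal step in $X=\R^{s+1}$, and choose an orthogonal matrix $W$ with $v^+=e^{\Lambda(\lambda)}Wv$. We build a symmetric problem on $\ell^2(\Z;X)$ which reproduces this step after the layers are summed with weights $e^{\lambda j}$.

\emph{The operators.} For each $i$ we choose orthogonal vectors $g_i,h_i\in X$ and a number $\mu_i\in(0,\infty]$. If $\ip{k_i}{Y_i}<0$, we take $g_i=k_i$, $h_i=0$, and $\mu_i=-\|k_i\|^2/\ip{k_i}{Y_i}$.

Suppose that $\ip{k_i}{Y_i}\geq0$. Condition \eqref{admissible} is equivalent to
\begin{equation}\label{admissible_2}
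\ip{k_i}{Y_i}\leq(1-e^{-2\lambda})\,\tfrac12\big(\ip{k_i}{Y_i}+\|k_i\|\,\|Y_i\|\big).
\end{equation}
On the connected set of orthogonal projections $P$ of rank one, the function $\ip{Pk_i}{Y_i}$ takes the value $0$ and has maximum $\frac12(\ip{k_i}{Y_i}+\|k_i\|\,\|Y_i\|)$. Hence, there is such a projection $P_i$ with
\begin{displaymath}
\ip{k_i}{Y_i}=(1-e^{-2\lambda})\ip{P_ik_i}{Y_i}.
\end{displaymath}
We take $g_i=(I-P_i)k_i$, $h_i=e^{-\lambda}P_ik_i$, and $\mu_i=\infty$. Then
\begin{equation}\label{g_and_h}
g_i+e^{\lambda}h_i=k_i,\qquad g_i+e^{-\lambda}h_i=k_i-(1-e^{-2\lambda})P_ik_i.
\end{equation}

Let $\chi_{i,j}\in\ell^2(\Z;X)$ have entry $g_i$ in layer $j$, entry $h_i$ in layer $j+1$, and zeros elsewhere. For fixed $i$ these vectors are mutually orthogonal. Let $\Pi_i$ be the orthogonal projection onto their closed span; it couples only adjacent layers. If $\mu_i<\infty$, set $G_i=\mu_i\Pi_i$. If $\mu_i=\infty$, let $G_i(Y)$ be the range of $\Pi_i$ when $\Pi_iY=0$, and the empty set otherwise. The latter operator is maximal monotone, with resolvent $I-\Pi_i$. With $W$ acting on each layer, we define
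\begin{displaymath}
F_{i,n}=W^nG_iW^{-n},\qquad
v_0[j]=\begin{cases}(1-e^{-2\lambda})^{1/2}e^{\lambda j}v,&j\leq0,\\0,&j>0.\end{cases}
\end{displaymath}
Then $\|v_0\|=1$, and $\|v_{n_t}\|\leq1$ by \eqref{energy}.

\emph{The solution.} Apply Theorem \ref{thm_solver} with a parameter $\lambda'\in(\lambda,\lambda_*)$ and with $z^0=0$. The $j$th sweep vanishes beyond layer $j$ and differs from the solution by $O(e^{-\lambda'j})$. Therefore, the series $\hat u=\sum_je^{\lambda j}u[j]$ converges absolutely when $u$ is any of $v_n$, $k_{i,n}$, $Y_{i,n}$. For each $n$, the tuple $(v',k')=(W^{-n}\hat v_n,W^{-n}\hat k_{1,n},\ldots,W^{-n}\hat k_{s,n})$ is a step in $X$, with $Y_i'=W^{-n}\hat Y_{i,n}$ and final value $W^{-n}\hat v_{n+1}$. We claim that
\begin{equation}\label{transformed}
\begin{array}{ll}
k_i'=\big(\ip{k_i}{Y_i'}/\ip{k_i}{Y_i}\big)\,k_i&\quad\text{if }\mu_i<\infty,\\[1ex]
k_i'\in\R k_i,\quad\ip{k_i}{Y_i'}=(1-e^{-2\lambda})\ip{P_ik_i}{Y_i'}&\quad\text{if }\mu_i=\infty.
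\end{array}
\end{equation}
The first relation holds in every layer, and hence for the sums. In the second case, \eqref{spatial_part} says that, for some scalars $\pi_j$ and all $j$,
\begin{displaymath}
W^{-n}k_{i,n}[j]=\pi_jg_i+\pi_{j-1}h_i,\qquad\ip{g_i}{W^{-n}Y_{i,n}[j]}+\ip{h_i}{W^{-n}Y_{i,n}[j+1]}=0.
\end{displaymath}
We multiply by $e^{\lambda j}$, sum over $j$, and use \eqref{g_and_h}.

The steps that satisfy \eqref{transformed} form a linear space, which contains $(v,k)$. All of them are $\lambda$-admissible. In the first case $\ip{k_i'}{Y_i'}\leq0$. In the second case $\ip{k_i'}{Y_i'}=(1-e^{-2\lambda})\ip{P_ik_i'}{Y_i'}$, which implies \eqref{admissible_2} for $k_i'$ and $Y_i'$. Since $\lambda<\lambda_*$, an element of this space is determined by its initial value. As $\hat v_0=(1-e^{-2\lambda})^{-1/2}v$, induction gives
\begin{equation}\label{transform_growth}
\hat v_n=(1-e^{-2\lambda})^{-1/2}e^{n\Lambda(\lambda)}W^nv.
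\end{equation}

\emph{Reduction to matrices.} For an integer $\nu$, replace $G_i$ by $\min\{\mu_i,\nu\}$ times the projection onto the span of the $\chi_{i,j}$ with $|j|\leq\nu$, and delete the entries of $v_0$ below layer $-\nu$. The resulting problem is finite-dimensional. It is layered for spatial solves, since each solve applies a multiple of one of the projections. As $\nu\to\infty$, the initial values converge and the resolvents converge strongly, so every iterate of the solver converges. Since \eqref{average_bound} is uniform in $\nu$, the final values of the solutions converge to $v_{n_t}$. Lemma \ref{lem_oracle}, together with $\|v_{n_t}\|\leq1$, now gives
\begin{displaymath}
\sum_{j>m}\|v_{n_t}[j]\|^2\leq E_\sym(n_t,m)^2,\qquad m\in\Z.
\end{displaymath}

\emph{Summation.} By the Cauchy--Schwarz inequality,
\begin{displaymath}
\sum_{j>m}e^{-\lambda(j-m-1)}\|v_{n_t}[j]\|\leq(1-e^{-2\lambda})^{-1/2}E_\sym(n_t,m).
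\end{displaymath}
Multiplying by $e^{\lambda(m+1)}$ and summing over $m\in\Z$, we get
\begin{displaymath}
\|\hat v_{n_t}\|\leq\sum_je^{\lambda j}\|v_{n_t}[j]\|\leq(1-e^{-2\lambda})^{1/2}\sum_me^{\lambda(m+1)}E_\sym(n_t,m).
\end{displaymath}
The result follows from \eqref{transform_growth} and $1-e^{-2\lambda}\leq2\lambda$.
\end{proof}

\subsection{Number of rounds}\label{sec_4_3}
The inequalities \eqref{upper} and \eqref{lower} determine the leading term of the complexity.

\begin{theorem}\label{thm_main}
Assume (A1) and (A2), and let $\kappa$ and $\gamma$ be given by \eqref{def_gamma}. If $\ell=\log(1/\varepsilon)\to\infty$ and $\ell/n_t\to0$, then both $R_\mon(n_t,\varepsilon)$ and $R_\sym(n_t,\varepsilon)$ are equal to
\begin{displaymath}
(C_{\mathrm{RK}}+o(1))\,n_t^\gamma\,\ell^{1-\gamma},\qquad C_{\mathrm{RK}}=\frac{\kappa^\gamma}{\gamma^\gamma(1-\gamma)^{1-\gamma}},
\end{displaymath}
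where $C_{\mathrm{RK}}=\kappa$ if $\gamma=1$.
\end{theorem}

\begin{proof}
Put $u=(\ell/n_t)^\gamma$, $L=\ell/u=n_t^\gamma\ell^{1-\gamma}$, and $f(a)=\kappa a^{1/\gamma}$. Then $u\to0$, and $n_t\Lambda(au)=(f(a)+o(1))\ell$ for each fixed $a>0$. By \eqref{upper} with $\lambda=au$,
\begin{displaymath}
R_\mon\leq\frac{n_t\Lambda(au)+\ell}{au}=\Big(\frac{f(a)+1}{a}+o(1)\Big)L.
\end{displaymath}
The infimum of $(f(a)+1)/a$ is $C_{\mathrm{RK}}$, which proves the upper bound.

Suppose now that $R_\sym\leq x_0L$ along a sequence, with $0<x_0<C_{\mathrm{RK}}$. There is $a>0$ such that
\begin{displaymath}
f'(a)>x_0,\qquad af'(a)-1<f(a).
\end{displaymath}
If $\gamma=1$, any $a$ will do. If $\gamma<1$, the minimizer $a_*$ of $(f(a)+1)/a$ satisfies $f'(a_*)=C_{\mathrm{RK}}$ and $a_*f'(a_*)-f(a_*)=1$, and we take $a$ slightly below $a_*$. Next, choose $x_1>f'(a)$ with $ax_1-1<f(a)$, and then $a_0<a<a_1$ so close to $a$ that
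\begin{displaymath}
f(a_0)+(a-a_0)x_0<f(a),\qquad f(a_1)-(a_1-a)x_1<f(a).
\end{displaymath}

We use \eqref{lower} with $\lambda=au$ and split the sum into three parts. For $m\leq x_0L$ we bound $E_\sym$ by \eqref{upper} with parameter $a_0u$. For $x_0L<m\leq x_1L$ we bound it by $e^{-\ell}$. For $m>x_1L$ we use \eqref{upper} with parameter $a_1u$. Each part is a geometric sum, of size $O(1/u)$ times its largest term, and the factor $2\lambda$ absorbs the $O(1/u)$. Taking logarithms and dividing by $\ell$, we obtain in the limit
\begin{displaymath}
f(a)\leq\max\{f(a_0)+(a-a_0)x_0,\ ax_1-1,\ f(a_1)-(a_1-a)x_1\},
\end{displaymath}
which is a contradiction. Since $R_\sym\leq R_\mon$, the proof is complete.
\end{proof}

\section{Exponents of Runge--Kutta methods}\label{sec_5}
It remains to evaluate $\gamma$, and to see what is gained by solving the stage systems exactly. For $p\geq2$ we set
\begin{displaymath}
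Q_p=\max\big\{1,\ \lfloor(p-1)/2\rfloor,\ 2\lfloor p/4\rfloor\big\},\qquad\gamma_p=1-\frac1{4Q_p}.
\end{displaymath}
Table \ref{table_rounds} summarizes the results of this section.

\begin{table}[!ht]
\caption{Worst-case number of rounds, with $\ell=\log(1/\varepsilon)$. The entries $n_t$ and $\geq n_t$ hold for all $0<\varepsilon<1$; the others are asymptotic, for $1\ll\ell\ll n_t$. Except in the fourth row, $R_\mon$ has the same leading term as $R_\sym$.}\label{table_rounds}
\begin{center}
\begin{footnotesize}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
Method & $R_\sym$ & $R_\stg$\\
\hline\hline
Radau IA and IIA, $s=2$ & $(72\,n_t^3\ell)^{1/4}$ & $\Theta((n_t^3\ell)^{1/4})$\\
Lobatto IIIC, $s=2$ & $(8\,n_t^3\ell)^{1/4}$ & $\Theta((n_t^3\ell)^{1/4})$\\
Gauss, $s\geq1$; Radau IA and IIA, $s\geq3$ & $\kappa\,n_t$, with $\kappa\geq(s-2)/20$ & $n_t$\\
Lobatto IIIC, $s\geq3$ & $\geq n_t$ & $n_t$\\
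Optimal for order $p\geq2$ (Theorem \ref{thm_barrier}) & $\Theta(n_t^{\gamma_p}\ell^{1-\gamma_p})$ & $\Theta(n_t^{\gamma_p}\ell^{1-\gamma_p})$\\
\hline
\end{tabular}
\end{footnotesize}
\end{center}
\end{table}

The relevant steps come from polynomials. Suppose that $\mathsf{C}(q-1)$ holds, and let $\xi=qA\bc^{q-1}-\bc^q$, so that $\xi=0$ exactly when $\mathsf{C}(q)$ holds. A vector-valued polynomial $u(t)=\sum_{j=0}^qu_jt^j$ defines the step $v=u_0$, $k_i=u'(c_i)$, for which
\begin{equation}\label{polynomial_step}
Y_i=u(c_i)+\xi_iu_q,\qquad\ip{k_i}{Y_i}=\tfrac12\big(\|u\|^2\big)'(c_i)+\xi_i\ip{u'(c_i)}{u_q}.
\end{equation}
We will also use the fact that a polynomial of degree at most $2r$ that is non-negative on $\R$ is a sum of two squares of real polynomials of degree at most $r$.

\subsection{Order barrier}\label{sec_5_1}
We first show that a method of high order admits steps that rotate a vector with very little dissipation.

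\begin{lemma}\label{lem_rotation}
Let the method satisfy (A1) and have order at least $p\geq2$, and let $Q=Q_p$. There are a unit vector $v$, a vector $a\neq0$ orthogonal to $v$, and steps $(v,k)$ depending on $\theta>0$ such that, as $\theta\to0$,
\begin{displaymath}
k_i=\theta a+O(\theta^2),\qquad\cM(k)=0,\qquad\ip{k_i}{Y_i}=O(\theta^{2Q}).
\end{displaymath}
\end{lemma}

\begin{proof}
We recall two standard consequences of the order conditions \cite[Section IV.13]{HW}. If $2j\leq p$, then $(\bc^{j-1})^\top M\bc^{j-1}=2/(2j^2)-1/j^2=0$, so that $M\bc^{j-1}=0$. If $2j+1\leq p$, then
\begin{displaymath}
\bb^\top(A\bc^{j-1}-\bc^j/j)^2=\frac{1-2+1}{j^2(2j+1)}=0,
\end{displaymath}
so that $A\bc^{j-1}=\bc^j/j$. Since $2Q\leq p$, condition $\mathsf{C}(Q-1)$ holds, and the step defined by any polynomial of degree at most $Q$ has $\cM(k)=0$. By the definition of $Q_p$, either $\mathsf{C}(Q)$ holds or $Q$ is even.

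For each $r\geq1$ there is a vector-valued polynomial $w_r$ of degree $r$, with linearly independent coefficients, such that $\|w_r(t)\|^2=1+t^{2r}$. To obtain it, take the components $t^j/\sqrt{r+1}$ for $0\leq j\leq r$, and write the non-negative remainder as a sum of two squares.

If $\mathsf{C}(Q)$ holds, let $w=w_Q$. Otherwise, let $w(t)=w_{Q/2}(t)+t^Qg$, where $g$ is orthogonal to the non-constant coefficients of $w_{Q/2}$ and $\ip{g}{w_{Q/2}(0)}=-1/2$. In the latter case,
\begin{displaymath}
\|w(t)\|^2=1+\|g\|^2t^{2Q},\qquad\ip{w'(t)}{g}=Q\|g\|^2t^{Q-1}.
\end{displaymath}
In both cases, \eqref{polynomial_step} with $q=Q$ and $u(t)=w(\theta t)$ gives $\ip{k_i}{Y_i}=O(\theta^{2Q})$. The other claims hold with $v=w(0)$ and $a=w'(0)$.
\end{proof}

The next lemma describes methods for which no faster rotation is possible.

\begin{lemma}\label{lem_upper}
Let $q\geq1$. Assume (A1), $\mathsf{C}(q-1)$, and $\ker M=\mathrm{span}\{\be,\bc,\ldots,\bc^{q-1}\}$. Assume also one of the following:
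\begin{itemize}
\item[(i)] $\xi=0$, the vectors $\bc^j$ with $0\leq j<2q$ are linearly independent, and $Q=q$;
\item[(ii)] $q\geq3$ is odd, the vectors $\bc^j$ with $0\leq j<2q$ together with the vectors $\xi\bc^j$ with $0\leq j<q$ are linearly independent, and $Q=q-1$.
\end{itemize}
Then (A2) holds, the extremal steps satisfy $\max_i\|k_i\|=O(\sigma^{1/(4Q-1)})$, and $\gamma\leq1-1/(4Q)$.
\end{lemma}

\begin{proof}
If $v=0$ and $\ip{k_i}{Y_i}\leq0$ for all $i$, then \eqref{energy} forces $\cM(k)=0$ and $\ip{k_i}{Y_i}=0$. The step thus comes from a polynomial $u$ of degree at most $q$ with $u(0)=0$. By \eqref{polynomial_step} and linear independence, $\|u\|^2$ is constant, so $u=0$. This proves (A2).

Take an extremal step for small $\lambda>0$, and put $\theta=\max_i\|k_i\|$ and $\delta=(\sigma\theta)^{1/2}$. Both are positive, since $\Lambda(\lambda)>0$. By \eqref{extremal_estimate}, $\cM(k)=O(\delta^2)$. Hence, $k_i=u'(c_i)+O(\delta)$ for a polynomial $u$ of degree at most $q$ with bounded coefficients and $u_0=v$. Using \eqref{extremal_estimate} again, the inner products in \eqref{polynomial_step} are $O(\delta)$. By linear independence, the coefficients of $\|u\|^2-1$ are $O(\delta)$, and in case (ii) also $\ip{u_j}{u_q}=O(\delta)$ for $1\leq j\leq q$.

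In case (i), let $\tilde u=u$. In case (ii), let $\tilde u=u-u_qt^q$. Then $\|u_q\|=O(\delta^{1/2})$, and the polynomial $\|\tilde u(t)\|^2-1+2\ip{u_0}{u_q}t^q$ has degree at most $2Q$ and coefficients $O(\delta)$. Since $q$ is odd, the term in $t^q$ cancels from $\|\tilde u(t)\|^2+\|\tilde u(-t)\|^2$. In both cases, we obtain
\begin{displaymath}
\|\tilde u(t)\|^2\leq2+C\delta(1+t^{2Q}),\qquad t\in\R.
\end{displaymath}
Thus, $\tilde u$ is bounded by a constant on $[-T,T]$, where $T=\delta^{-1/(2Q)}$. For small $\lambda$ this interval contains the nodes. Markov's inequality, applied to the component of $\tilde u$ in each direction, gives $\|\tilde u'(c_i)\|\leq C/T$. It follows that $\theta\leq C\delta^{1/(2Q)}$, that is, $\theta^{4Q-1}\leq C\sigma$. Finally, $\Lambda(\lambda)\leq C\sigma\theta\leq C\sigma^{4Q/(4Q-1)}$.
\end{proof}

\begin{theorem}\label{thm_barrier}
Let $p\geq2$. Every method of order at least $p$ that satisfies (A1) and (A2) has $\gamma\geq\gamma_p$, and there is such a method with $\gamma=\gamma_p$.
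\end{theorem}

\begin{proof}
Let $Q=Q_p$. We apply Lemma \ref{lem_completion}, with $\alpha=1/2$, to the steps of Lemma \ref{lem_rotation}. Here $y=O(\sigma\theta+\theta^{2Q})$, so that
\begin{displaymath}
e^{2\Lambda(\lambda)}-1\geq\sigma\theta/C-C\big(\sigma^2\theta^2+\theta^{4Q}\big).
\end{displaymath}
Taking for $\theta$ a small multiple of $\sigma^{1/(4Q-1)}$ gives $\Lambda\geq\sigma^{4Q/(4Q-1)}/C$, and hence $\gamma\geq\gamma_p$.

For the construction, let $(A_{\mathrm{G}},\bb,\bc)$ be the $s$-stage Gauss method. It satisfies $\mathsf{B}(2s)$, $\mathsf{C}(s)$, and $\mathsf{D}(s)$, and its matrix $M$ vanishes. Let $\phi_j\in\R^s$ contain the values at the nodes of the orthonormal Legendre polynomial of degree $j$ on $[0,1]$, so that $\phi_0,\ldots,\phi_{s-1}$ are orthonormal with respect to $B$. Keeping $\bb$, we set
\begin{equation}\label{family}
A=A_{\mathrm{G}}+\sum_{j=q}^{s-1}\phi_j\phi_j^\top B.
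\end{equation}
Then $M=2\sum_{j\geq q}B\phi_j\phi_j^\top B$ is positive semi-definite, with kernel spanned by $\be,\ldots,\bc^{q-1}$.

Suppose first that $p=2$ or $p\not\equiv2\pmod4$. We take $q=Q_p=\lfloor p/2\rfloor$ and $s=2q$. The method \eqref{family} satisfies $\mathsf{B}(2q+1)$, $\mathsf{C}(q)$, and $\mathsf{D}(q)$. By Butcher's theorem \cite[Theorem IV.5.1]{HW}, these conditions imply order at least $2q+1\geq p$. Lemma \ref{lem_upper}(i) gives (A2) and $\gamma\leq\gamma_p$.

In the remaining case, $p=2q$ with $q\geq3$ odd, and $Q_p=q-1$. We take $s=3q$ and add the matrix $(\phi_{2q}\phi_{q-1}^\top-\phi_{q-1}\phi_{2q}^\top)B$ to \eqref{family}. This leaves $M$ unchanged and preserves $\mathsf{C}(q-1)$ and $\mathsf{D}(q-1)$, while $\xi$ becomes a non-zero multiple of $\phi_{2q}$. The vectors in Lemma \ref{lem_upper}(ii) are the values at $3q$ distinct nodes of polynomials of degrees $0,\ldots,3q-1$. They are therefore independent, and the lemma gives (A2) and $\gamma\leq\gamma_p$.

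It remains to check that this method has order at least $2q$. In the order condition of a rooted tree, $\mathsf{C}(q-1)$ allows us to replace any branch with fewer than $q$ vertices by as many leaves. After these replacements, a tree with at most $2q$ vertices is either bushy, and so covered by $\mathsf{B}(2q)$, or its root carries $j\leq q-1$ leaves and exactly one other branch. If $j\leq q-2$, then $\mathsf{D}(q-1)$ reduces the condition to those of trees of smaller height with no more vertices. If $j=q-1$, the other branch is bushy with $q$ vertices, and the condition reads $(\bc^{q-1})^\top BA\bc^{q-1}=1/(2q^2)$. It holds by $\mathsf{B}(2q)$, because $(\bc^{q-1})^\top B\xi=0$.
\end{proof}

\subsection{Two-stage methods}\label{sec_5_2}
The two-stage Radau IA, Radau IIA, and Lobatto IIIC methods have
\begin{displaymath}
M=\mu\left[\begin{array}{rr}1&-1\\-1&1\end{array}\right].
\end{displaymath}
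For the Radau methods, $\mu=1/16$ and $c_2-c_1=2/3$, so that $\bc^\top M\bc=1/36$. For Lobatto IIIC, $\mu=1/4$ and $c_2-c_1=1$, so that $\bc^\top M\bc=1/4$. The constants in the first two rows of Table \ref{table_rounds} are thus given by the following result.

\begin{theorem}\label{thm_two_stage}
Assume (A1), that $\ker M=\mathrm{span}\{\be\}$, and that the nodes are not all equal. Then (A2) holds, $\gamma=3/4$, and $C_{\mathrm{RK}}=(2/\bc^\top M\bc)^{1/4}$.
\end{theorem}

\begin{proof}
Let $a=\bc^\top M\bc>0$. Lemma \ref{lem_upper}(i) with $q=1$ gives (A2). Together with \eqref{extremal_estimate}, it shows that an extremal step has $k_i=\bar k+O(\sigma^{2/3})$, where $\|\bar k\|=O(\sigma^{1/3})$, and $\ip{k_i}{Y_i}=O(\sigma^{4/3})$. Hence,
\begin{displaymath}
\ip{k_i}{v}=\ip{k_i}{Y_i}-\sum_ja_{i,j}\ip{k_i}{k_j}=-c_i\|\bar k\|^2+O(\sigma).
\end{displaymath}
Keeping only the components along $v$, we find $\cM(k)\geq a\|\bar k\|^4-O(\sigma^{5/3})$. By \eqref{energy} and \eqref{admissible},
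\begin{displaymath}
e^{2\Lambda(\lambda)}-1\leq2\sigma\|\bar k\|-a\|\bar k\|^4+O(\sigma^{5/3})\leq\tfrac32(2a)^{-1/3}\sigma^{4/3}+O(\sigma^{5/3}).
\end{displaymath}
Conversely, apply Lemma \ref{lem_completion} to the step $v=0$, $k=\theta\be$, with $\theta=(\sigma/(2a))^{1/3}$. Then $y=\alpha\sigma\theta\be-\theta^2\bc$, and $e^{2\Lambda(\lambda)}-1\geq2\alpha\sigma\theta-a\theta^4-O(\sigma^2)$. Letting $\alpha\to1$ shows that $\gamma=3/4$ and $\kappa=\frac34(2a)^{-1/3}$. The formula in Theorem \ref{thm_main} gives $C_{\mathrm{RK}}$.
\end{proof}

\subsection{Gauss, Radau, and Lobatto methods}\label{sec_5_3}
The remaining classical methods have too few nodes to force the norm of the polynomial in \eqref{polynomial_step} to be constant. Their nodes are distinct and lie in $[0,1]$, and they satisfy
\begin{equation}\label{few_nodes}
\mathsf{B}(2r),\qquad\mathsf{C}(r),\qquad s\leq2r-1,
\end{equation}
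with $r=s$ for Gauss methods, and with $r=s-1$ for Radau IA, Radau IIA, and Lobatto IIIC methods with $s\geq3$ \cite[Section IV.5]{HW}. We call a step \emph{lossless} if $\|v^+\|=\|v\|=1$ and $\ip{k_i}{Y_i}=0$ for all $i$.

\begin{lemma}\label{lem_lossless}
A method with distinct nodes in $[0,1]$ that satisfies \eqref{few_nodes} has a lossless step with $\ip{v}{v^+}<0$, and a lossless step with $\|k_i\|\geq(r-1)/10$ for all $i$.
\end{lemma}

\begin{proof}
Consider the polynomial of degree $2r$
\begin{displaymath}
\psi(t)=\int_0^t\big(x-\tfrac12\big)^{2r-1-s}\prod_{i=1}^s(x-c_i)\,\mathrm{d}x.
\end{displaymath}
By $\mathsf{B}(2r)$, we have $\psi(1)=\psi(0)=0$. The derivative $\psi'$ is monic of odd degree, with all its zeros in $[0,1]$. Hence, $|\psi|\leq1$ on $[0,1]$, and $\psi(t)\geq\mathrm{dist}(t,[0,1])^{2r}/(2r)$ outside this interval. If $u$ has degree at most $r$ and $\|u\|^2=1+\eta\psi$, then the step defined by $u$ has $v^+=u(1)$, and it is lossless by \eqref{polynomial_step}.

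Let $\eta_*\in(0,\infty]$ be the supremum of those $\eta>0$ for which $1+\eta\psi>0$ on $\R$. For $0<\eta<\eta_*$, let $\zeta_1,\ldots,\zeta_r$ be the zeros of $1+\eta\psi$ in the upper half-plane, and take $u(t)=\prod_j(1-t/\zeta_j)$, with values in $\mathbb{C}=\R^2$. Then $u(0)=1$, and the argument of $u(1)$ is the sum $\varphi(\eta)$ of the angles under which $[0,1]$ is seen from the $\zeta_j$. This sum is continuous in $\eta$, and it tends to $0$ as $\eta\to0$.

If $\eta_*<\infty$, one of the $\zeta_j$ tends to a point of $(0,1)$ as $\eta\to\eta_*$, and its angle tends to $\pi$. If $\eta_*=\infty$, then $\psi\geq0$, and its zeros at $0$ and $1$ are exactly double because the nodes are distinct. As $\eta\to\infty$, each endpoint is then approached in the vertical direction by one of the $\zeta_j$, and both angles tend to $\pi/2$. In either case $\varphi$ takes the value $3\pi/4$, which proves the first claim.

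For the second claim, let $T_j$ denote the Chebyshev polynomials, and set $\tilde u(t)=\frac12(T_r(t/4),T_{r-1}(t/4))$. For $|t|\leq4$ we have $\|\tilde u\|^2\leq\frac12\leq1+\frac12\psi$. For $|t|\geq4$,
\begin{displaymath}
2\|\tilde u(t)\|^2\leq(|t|/2)^{2r}\leq(3|t|/4)^{2r}/(2r)\leq\psi(t).
\end{displaymath}
We can thus append two components to $\tilde u$ to obtain $u$ with $\|u\|^2=1+\frac12\psi$. For $t=4\cos\vartheta\in[0,1]$,
\begin{displaymath}
\|u'(t)\|^2\geq\frac{(r-1)^2}{64}\big(\sin^2r\vartheta+\sin^2(r-1)\vartheta\big)\geq\frac{(r-1)^2}{64}(1-\cos\vartheta)\geq\frac{(r-1)^2}{100},
\end{displaymath}
as required.
\end{proof}

\begin{theorem}\label{thm_classical}
The Gauss methods with $s\geq1$ and the Radau IA and IIA methods with $s\geq3$ have $\gamma=1$ and $\kappa\geq(s-2)/20$.
\end{theorem}

\begin{proof}
A lossless step has $\cM(k)=0$ by \eqref{energy}, and for such a step $y=O(\sigma)$ in Lemma \ref{lem_completion}. Letting $\alpha\to1$, we obtain $\liminf_{\lambda\to0}\Lambda(\lambda)/\lambda\geq\frac12\sum_ib_i\|k_i\|$. The first step of Lemma \ref{lem_lossless} has $k\neq0$, so $\gamma=1$. The second gives $\kappa\geq(r-1)/20\geq(s-2)/20$.
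\end{proof}

For these methods, the worst-case number of rounds of spatial solves per time-step therefore grows at least linearly in $s$, although all the stages may be treated concurrently.

\subsection{Exact solver for the stages}\label{sec_5_4}
We finally show that an exact solver for the stage systems removes neither the order barrier nor the obstruction for the classical methods. In this section only (A1) is assumed.

\begin{lemma}\label{lem_turning}
Let $N\geq1$ be an integer. Suppose that there is a $0$-admissible step with $\|v\|=1$ and $\|v^+\|=\varrho>0$, in which the angle between $v$ and $v^+$ exceeds $\pi/(2N)$. Then $E_\stg(n_t,m)\geq\varrho^{n_t}$ for $0\leq m<\lfloor n_t/N\rfloor$.
\end{lemma}

\begin{proof}
For small $\eta>0$, form the orthogonal sum of $\sqrt{1-\delta}$ times the given step and $\sqrt\delta$ times the step $S(-\eta\be)$ of \eqref{scalar_step}. The angle is continuous in $\delta$ and vanishes for $\delta=1$, so it equals $\varphi=\pi/(2N)$ for some $\delta\in(0,1)$. We denote the resulting step in $\R^{s+1}$ again by $(v,k)$. It satisfies
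\begin{displaymath}
\|v\|=1,\qquad\ip{k_i}{Y_i}<0,\qquad\tilde\varrho:=\|v^+\|\geq\min\{\varrho,1-C\eta\}.
\end{displaymath}
The matrices $K_i=-k_ik_i^\top/\ip{k_i}{Y_i}$ are symmetric positive semi-definite, and $K_iY_i=-k_i$.

Let each layer $\cH_j$, $0\leq j\leq n_t+1$, be a copy of $\R^{s+1}$ with a unit vector $e_j$. For $n=jN+l$ with $0\leq l<N$, put $\omega_n=\cos(l\varphi)e_j+\sin(l\varphi)e_{j+1}$. For $n<n_t$, choose an isometry $J_n:\R^{s+1}\to\cH_j\oplus\cH_{j+1}$ with $J_nv=\omega_n$ and $J_nv^+=\tilde\varrho\,\omega_{n+1}$. The problem with $K_{i,n}=J_nK_iJ_n^\top$ and $v_0=e_0$ has the solution $v_n=\tilde\varrho^{\,n}\omega_n$. All the operators of one time-step are supported on the same two adjacent layers, so the problem is layered for stage solves. As $\omega_{n_t}$ lies in the layers with index at least $\lfloor n_t/N\rfloor$, Lemma \ref{lem_oracle} gives $E_\stg(n_t,m)\geq\tilde\varrho^{\,n_t}$. Since $\varrho\leq1$ by \eqref{energy}, the result follows as $\eta\to0$.
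\end{proof}

\begin{theorem}\label{thm_stage}
\begin{itemize}
\item[(i)] For the Gauss methods with $s\geq1$, and for the Radau IA, Radau IIA, and Lobatto IIIC methods with $s\geq3$, we have $R_\stg(n_t,\varepsilon)=n_t$ for all $n_t\geq1$ and $0<\varepsilon<1$.
\item[(ii)] For every method of order at least $p\geq2$ that satisfies (A1), there is $C$ such that $R_\stg(n_t,\varepsilon)\geq n_t^{\gamma_p}\ell^{1-\gamma_p}/C-1$ whenever $1\leq\ell\leq n_t$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), the first step of Lemma \ref{lem_lossless} allows $N=1$ and $\varrho=1$ in Lemma \ref{lem_turning}. Thus, $E_\stg(n_t,m)\geq1$ for $m<n_t$, while sequential time-stepping is exact after $n_t$ rounds.

For (ii), let $Q=Q_p$. Take the step of Lemma \ref{lem_rotation}, form its orthogonal sum with $S(y)$ for $y_i=-\ip{k_i}{Y_i}$, and divide by $\sqrt2$. The new step has $\|v\|=1$ and $\ip{k_i}{Y_i}=0$. By \eqref{energy}, $\|v^+\|^2=1-O(\theta^{4Q})$, and the angle between $v$ and $v^+$ is at least $\theta/C$. Hence, there are $N_0$ and $C_0$ such that Lemma \ref{lem_turning} applies for every $N\geq N_0$, with $\varrho\geq\exp(-C_0N^{-4Q})$. We choose
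\begin{displaymath}
N=\max\big\{N_0,\ \lceil(2C_0n_t/\ell)^{1/(4Q)}\rceil\big\}\leq C(n_t/\ell)^{1/(4Q)}.
\end{displaymath}
Then $\varrho^{n_t}\geq e^{-\ell/2}>\varepsilon$, so $R_\stg(n_t,\varepsilon)\geq\lfloor n_t/N\rfloor$.
\end{proof}

Together with $R_\stg\leq R_\sym$, this completes the proof of the entries of Table \ref{table_rounds}.

\begin{remark}
On the coarse levels of MGRIT, a stage system may combine $s$ operators taken from different time-steps. Each operator in the proof of Lemma \ref{lem_turning} connects only two adjacent layers, so such a solve advances by at most $s$ layers. Merging the layers in groups of $s$ shows that the lower bounds of Theorem \ref{thm_stage}, divided by $s$, remain valid if these solves are allowed too.
\end{remark}

\section{Conclusions}\label{sec_6}
We have determined the leading term of the worst-case number of rounds for the all-at-once Runge--Kutta system with independent monotone stage operators. The result covers every method satisfying (A1) and (A2), for deterministic black-box algorithms and $1\ll\log(1/\varepsilon)\ll n_t$. One growth function gives both an optimal solver and a matching symmetric linear problem. In this setting, the Gauss methods, and the Radau and Lobatto IIIC methods with three or more stages, admit no speed-up over time-stepping with an exact stage solver. Methods of every order with a sublinear number of rounds exist, and we have found their best exponent.

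These results concern depth only. The solver uses $sn_t$ spatial solves per round, and we have not tested its performance in practice. Questions for future work include the trade-off between rounds and total work, the complexity under quantitative smoothness assumptions in time, and the power of randomized algorithms or of solves with time-averaged operators.

\end{document}
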